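# One uncertain parameter can destroy the long-run value of a partially observable Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the worst-case reward per step of a robust partially observable Markov decision process (POMDP) converges as the horizon grows or the discount factor approaches one. It always does when the parameters are known. We prove that it need not when the only uncertain parameter is the error probability of one sensor, confined to an arbitrarily short interval. With rewards in $\{0,1\}$, the value can swing forever between $\varepsilon$ and $1-\varepsilon$. We also determine which long-run behaviors occur. The lower and upper limits of the value are exactly those of bounded computable sequences, and deciding whether they agree is $\Pi^0_3$-complete. As a consequence, Mertens' conjecture on the asymptotic value fails for games in which a fully informed player affects only the opponent's signal.

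## 1. Introduction

POMDPs are often used for systems that run for a long time and whose parameters are estimated from limited data. Osogami (2015) introduced the robust POMDP, in which a policy is judged by the worst choice of parameters from given sets. He showed that the robust value function is convex and that robust value iteration converges for each discount factor below one. In practice, the discount factor or horizon is frequently a stand-in for "a long time." This is justified only if the reward per step has a limit.

A robust POMDP combines uncertainty, hidden states, and control. For polytopic uncertainty sets, the limit is known to exist when any one of the three is removed. This follows from Rosenberg et al. (2002) without uncertainty, from Bewley & Kohlberg (1976) without hidden states, and from Renault (2012) when actions affect only the reward.

The limit can fail in general games with hidden states (Ziliotto, 2016), but the published counterexamples rely on an opponent who steers the state. The opponent in robust planning is usually much weaker. It shifts a few probabilities slightly, and in Osogami's own experiment it controls only the error probability of a sensor. One might expect the long-run theory of POMDPs to survive such an opponent.

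We show that it does not. Our first contribution is a realization theorem. For every computable sequence in $[0,1]$, we construct a POMDP of value zero in which the cost of an uncertainty $\delta$ in one sensor, divided by $\delta$, follows that sequence as the horizon grows. One POMDP serves for all $\delta$. In particular, robustness can be asymptotically free along one sequence of horizons and cost $\delta$ per step along another.

Our second contribution concerns the size of the oscillation. For every $\delta>0$, some POMDP oscillates over almost the whole range of its rewards. For a fixed POMDP, in contrast, the oscillation vanishes as $\delta\to0$.

Our third contribution consists of the consequences. We characterize the possible lower and upper limits, classify the problem of deciding convergence, show that controllers of bounded size can lose almost the entire reward, and obtain a game without an asymptotic value in which the uninformed player alone controls the state.

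Section 2 states the theorems, and Section 3 gives the construction. Section 4 derives the consequences. Section 5 discusses related work and concludes. The proofs of the theorems are in the appendices.

## 2. Robust value iteration in the long run

A robust POMDP has finite sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions, and observations, a reward $r(s,a)$, and an initial belief $\mathbf b_0$. For each $(s,a)$, the distribution $p(t,z|s)$ of the next state and observation lies in a compact convex set $\mathcal P^a_s$. We write $p\in\mathcal P^a$ if this holds for every $s$. The agent sees its actions and observations but not its rewards. The robust Bellman operator of Osogami (2015) is

$$(\mathcal L_\gamma V)(\mathbf b)=\max_{a\in\mathcal A}\min_{p\in\mathcal P^a}\sum_s\mathbf b(s)\Big(r(s,a)+\gamma\sum_{t,z}p(t,z|s)\,V(\mathbf b'_{p,z})\Big),\tag{1}$$

where $\mathbf b'_{p,z}$ is the Bayes update of $\mathbf b$ under $p$ after observing $z$. We call the minimizing side *nature*. It chooses the parameters afresh at every step.

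For an integer $N\ge2$, the *normalized value* $v(N)$ is either

$$\frac1N(\mathcal L_1^N0)(\mathbf b_0)\qquad\text{or}\qquad(1-\gamma)\lim_{k\to\infty}(\mathcal L_\gamma^k0)(\mathbf b_0)\quad\text{with }\gamma=1-\frac1N.$$

All three theorems hold for both definitions.

Fix a rational nominal error probability $\hat e\in(0,1/2]$. A *sensor model* is a POMDP with rational data and $\mathcal Z=\{0,1\}$ in which each state has a label in $\{0,1\}$ and is either *clear* or *foggy*. The agent observes the label of each state that it enters, except that the observation is flipped with probability $e$ in a foggy state. The transition probabilities and rewards are known exactly. The only uncertainty is

$$e\in[\hat e-\delta,\ \hat e+\delta],\qquad 0\le\delta\le\hat e.$$

For $\delta<\hat e$, nature cannot even change which events are possible. We write $v_\delta(N)$ for the normalized value.

**Theorem 1.** *From any algorithm that computes a sequence $x_1,x_2,\dots$ of rationals in $[0,1]$, one can construct a sensor model with the following properties. First, $v_0(N)=0$ for all $N$. Second, for every $\delta\in(0,\hat e]$, the set of limit points of $-v_\delta(N)/\delta$ as $N\to\infty$ is*
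$$\big[\liminf_k x_k,\ \limsup_k x_k\big].$$

We prove Theorem 1 in Appendix A. The sequence $0,1,0,1,\dots$ gives a single model whose value diverges for every $\delta>0$. Its oscillation is proportional to $\delta$, but it can be amplified, as we prove in Appendix B:

**Theorem 2.** *For every $\delta\in(0,\hat e]$ and $\varepsilon>0$, there is a sensor model with rewards in $\{0,1\}$ such that*
$$\liminf_{N\to\infty}v_\delta(N)\le\varepsilon\qquad\text{and}\qquad\limsup_{N\to\infty}v_\delta(N)\ge1-\varepsilon.$$

Theorem 2 does not depend on nature's access to the hidden state. The low values are enforced by choosing $e$ as a deterministic function of the agent's past actions. The high values are guaranteed against a nature that sees the entire past.

The model in Theorem 2 has to depend on $\delta$. Appendix C deduces this from the finite-memory theorem of Chatterjee et al. (2022):

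**Theorem 3.** *For every sensor model, $\liminf_Nv_\delta(N)$ and $\limsup_Nv_\delta(N)$ both tend to $\lim_Nv_0(N)$ as $\delta\to0$.*

## 3. Construction

The reward in our model includes a random *coin*, whose mean nature can set anywhere in $[-\delta,\delta]$. The agent can hedge by placing *bets* at unpredictable times. With a small probability, a bet records a negative multiple of the current coin in an *account*, whose content is paid at every later step. If bets are recorded often enough, nature gains nothing by lowering the coin.

To bet, the agent must hold a *certificate*, which is a run of a counter machine. A certificate of length $L$ lets a bet be recorded with probability at most $4^{-L}$. It must be renewed regularly, and each renewal carries a risk $2^{-48L}$ of a permanent penalty. For horizon $N$, only certificates with length of order $\log N$ are therefore both useful and safe. The horizon selects a stage of the computation, and the output at that stage determines how much of the coin can be hedged.

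### 3.1. Programs

A *program* is a finite directed graph with a start vertex and a final vertex. Each edge carries one of the instructions
$$\mathrm{inc}_i,\quad\mathrm{dec}_i,\quad\mathrm{zero}_i,\quad\mathrm{digit}_0,\quad\mathrm{digit}_1,\quad\mathrm{publish},$$
where $i$ ranges over finitely many counters. The counters start at $0$ and may take negative values. Let $\Sigma$ be the set of edges. A word $w\in\Sigma^*$ is *valid* if it is a path from the start vertex to the final vertex, and each counter $i$ equals $0$ at every $\mathrm{zero}_i$ and at the end.

Two finite-state randomized devices read $w$. The *output device* holds a draft bit and a published bit, both initially $0$. The instruction $\mathrm{digit}_d$ replaces the draft bit by $d$ with probability $1/2$, and $\mathrm{publish}$ copies the draft bit to the published bit. Let $x(w)$ be the probability that the published bit is $1$ after reading $w$.

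**Lemma 1.** *From an algorithm for $(x_k)$, one can construct a program whose valid words $w_0,w_1,\dots$ satisfy $|w_j|=16\cdot2^j+O(j^2)$. Moreover, the numbers $\xi_j=x(w_j)$ satisfy $\xi_{j+1}-\xi_j\to0$, and their set of limit points is $[\liminf x_k,\limsup x_k]$.*

The proof is in Appendix A.1.

The second device is the *verifier*. For each counter $i$ it holds a sign $\sigma_i\in\{-1,1\}$, drawn uniformly at the start and again after each $\mathrm{zero}_i$. It survives $\mathrm{inc}_i$ with probability $4^{\sigma_i-1}$, survives $\mathrm{dec}_i$ with probability $4^{-\sigma_i-1}$, and survives any other instruction with probability $1/4$. If it survives $w$, it accepts with probability $1/2$ when $w$ is a path from the start vertex to the final vertex, and with probability $1$ otherwise.

For each $i$, cut $w$ at the occurrences of $\mathrm{zero}_i$. Averaging over the independent signs shows that the survival probability is
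$$4^{-|w|}\prod\frac{4^D+4^{-D}}2,$$
where the product runs over all counters and their pieces, and $D$ is the net change of the counter on the piece. A factor equals $1$ if $D=0$ and exceeds $2$ otherwise. Hence the acceptance probability is

$$\tfrac12\,4^{-|w|}\varphi(w),\qquad\text{where }\varphi(w)=1\text{ for valid }w\text{ and }\varphi(w)\ge2\text{ otherwise}.\tag{2}$$

### 3.2. The sensor model

An action consists of a *letter* and a *report* $g\in\{0,1\}$. The letters are the elements of $\Sigma$ and four commands, $\mathsf{open}$, $\mathsf{bet}$, $\mathsf{wait}$, and $\mathsf{pay}$. The state consists of the components below, each with finitely many values. All random draws are independent.

**Coin.** At each time $n\ge1$, the label $\theta_n$ is uniform, and the state is foggy with probability $1/2$. The initial state is clear with label $0$, and we set $z_0=0$. The report $g_n$ is *truthful* if it equals the observation $z_n$. The coin is
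$$c_n=2\big(\hat e-\mathbf 1\{g_n\ne\theta_n\}\big)$$
in a foggy state and $c_n=0$ in a clear state. Let $e_n$ be the error probability used for $z_n$. Nature chooses it before the agent chooses the action at time $n$. With a truthful report, the conditional mean of $c_n$ given the past is $\hat e-e_n\in[-\delta,\delta]$.

**Account and trap.** The state holds an account $Y_n$, initially $0$. It also holds a *trap*, which is initially unset and stays set once it is set. The reward is

$$r_n=c_n+Y_n-102\cdot\mathbf 1\{\text{the trap is set}\}.\tag{3}$$

A report that differs from the label of a clear state sets the trap. So does an illegal letter, which has no other effect. The legal sequences of letters are the prefixes of concatenations of *blocks*
$$u_1\ \mathsf{open}\ u_2\ \mathsf{open}\cdots u_k\ \mathsf{open}\ u\ \mathsf{bet}\ \mathsf{wait}^m\ \mathsf{pay},$$
with $k\ge1$, $m\ge0$, and $u_1,\dots,u_k,u\in\Sigma^*$. A finite automaton in the state checks legality.

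**Certificates.** While a word $w\in\Sigma^*$ is played, the state runs the output device, the verifier, and two flags. One flag survives each letter with probability $2^{-48}$, and the other with probability $1/2$. All four restart after every command. When $\mathsf{open}$ is played, their results are first used as follows:

- If the first flag is alive, the trap is set.
- The second flag is saved as a flag $G$.
- A flag $F$ is saved, alive if the verifier accepts.
- The published bit is saved as $\chi$.

These replace any earlier saved values. Each subsequent letter of $\Sigma$ lets $G$ survive with probability $1/2$ and $F$ with probability $1/4$.

Suppose that the letters before time $n$ end with $w\ \mathsf{open}\ u$, where $w,u\in\Sigma^*$ and $w$ is maximal. We then say that the certificate $w$ is *open* at time $n$, with *size* $h=|w|+|u|$.

**Bets.** The command $\mathsf{bet}$ stores the current coin $c$ and creates a live flag $E$. Each $\mathsf{wait}$ lets $E$ survive with probability $1/4$ and $G$ with probability $1/2$, and leaves $F$ unchanged. The command $\mathsf{pay}$ selects one of the three flags uniformly. If that flag is alive, the account is overwritten according to the table, where $w$ and $h$ are the certificate and its size at the time of the bet.

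| Flag | Probability of being alive | New value of the account |
|---|---|---|
| $E$ | $4^{-m}$ | $-24-12(1-\chi)c$ |
| $G$ | $2^{-m-h}$ | $48$ |
| $F$ | $4^{-h}\varphi(w)/2$ | $-48$ |

Since $|c_n|\le2$, we have $|Y_n|\le48$ and $c_n+Y_n\le50$.

### 3.3. The effect of a bet

Suppose that the letters are fixed and the reports are truthful. The *deposit* of a bet is the value that it writes, or $0$ if it writes nothing. The survival of $E$ is independent of $(\chi,c)$, so the mean deposit is

$$S=-8\Big[(2^{-m}-2^{-h})^2+4^{-h}(\varphi(w)-1)\Big]-4^{1-m}\,\mathbb E[(1-\chi)c].\tag{4}$$

Call a bet *proper* if $w$ is valid and $m=h$. For an improper bet, the bracket is at least $4^{-m}/4$ by (2), while $|\mathbb E[(1-\chi)c]|\le\delta\le1/2$. Hence $S\le0$ for every improper bet. For a proper bet, the mean deposit and the probability $P$ of writing are

$$S=-4^{1-h}\,\mathbb E[(1-\chi)c],\qquad P=\tfrac56\,4^{-h}.\tag{5}$$

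Thus a proper bet hedges the coin exactly when $\chi=0$, which has probability $1-x(w)$.

## 4. Consequences

We first consider all robust POMDPs with rational data and rational polytopes as uncertainty sets.

**Corollary 1.** *A pair of reals equals $(\liminf v(N),\limsup v(N))$ for such a robust POMDP if and only if it equals $(\liminf y_k,\limsup y_k)$ for a bounded computable sequence of rationals. Deciding whether $v(N)$ converges is $\Pi^0_3$-complete. Both statements remain true for sensor models with any fixed rational $\delta\in(0,\hat e]$.*

*Proof.* Finitely many iterations of (1) are definable in the first-order theory of the reals, and the discounted value can be truncated with a known error. We can therefore compute a rational within $1/N$ of $v(N)$. This proves necessity, and the Cauchy criterion places convergence in $\Pi^0_3$.

Conversely, suppose that $|y_k|\le B$ for a positive integer $B$. Apply Theorem 1 to $x_k=(B-y_k)/(2B)$, and replace $r$ by $B+2Br/\delta$.

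Finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). Every $\Pi^0_3$ statement thus reduces to the claim that all members $C_1,C_2,\dots$ of a uniformly enumerable family are finite. Enumerate the family with at most one new element per stage and none at odd stages. Let $x_k=2^{-i}$ if $C_i$ gains an element at stage $k$, and let $x_k=0$ if no set does. This sequence converges exactly when every $C_i$ is finite, and Theorem 1 completes the reduction. ∎

With known parameters, the limit is the supremum of a computable sequence (Chatterjee et al., 2022). Even when the robust limit exists, it can therefore be a number that is not the long-run value of any rational POMDP.

Robust policies are often sought among finite-state controllers (Cubuktepe et al., 2021). Let $U_k(\gamma)$ be the best normalized discounted reward that a randomized controller with $k$ nodes can guarantee when nature also sees the node. The controller may depend on $\gamma$.

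**Corollary 2.** *In the model of Theorem 2, $\lim_{\gamma\to1}U_k(\gamma)\le\varepsilon$ for every $k$, although the optimal value has upper limit at least $1-\varepsilon$.*

*Proof.* Against a fixed controller, nature solves a finite discounted Markov decision process whose choices are the two endpoints of the interval. Hence $U_k$ is a bounded semialgebraic function of $\gamma$, and it has a limit at $1$. Since $U_k(1-1/N)\le v_\delta(N)$, this limit is at most $\liminf v_\delta(N)$. ∎

Finally, Mertens (1987) conjectured that the normalized values of every finite zero-sum repeated game converge.

**Corollary 3.** *There is a finite zero-sum repeated game without an asymptotic value in which one player observes everything, and that player's action enters neither the payoff function nor the transition law of the state.*

*Proof.* Take $\varepsilon<1/2$ in Theorem 2, and split each step into two stages. The first records the agent's action in the state and pays the reward. In the second, the informed player selects $e\in\{\hat e-\delta,\hat e\}$, the state moves, and the agent receives its observation. The strategies in Appendix B are available in this game. Its values thus have lower limit at most $\varepsilon/2$ and upper limit at least $(1-\varepsilon)/2$. ∎

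## 5. Related work and conclusion

The closest work is Ziliotto (2016), which disproved Mertens' conjecture, including for games in which only one player sees the state. Vigeral (2013) gave a counterexample with compact action sets, and Renault & Ziliotto (2020) obtained oscillations over almost the whole payoff range. Robust POMDPs correspond to partially observable games (Bovy et al., 2024; Latha et al., 2026), so these examples already point to divergence when the uncertainty sets let nature steer the state. In all of them, both players control the state. Our results need only an arbitrarily small influence on one sensor, and they identify all possible lower and upper limits.

On the positive side, Renault (2012) proved convergence when the informed player controls the state and the signals, and Gensbittel et al. (2014) extended this to a more informed controller. For an uninformed controller and a fixed hidden parameter, Rosenberg et al. (2004) showed that the long-run max-min and min-max can differ. That result concerns strategies that must work for all long horizons. Corollary 3 shows that, with an evolving hidden state, the values themselves can diverge. Other positive results cover fully observable robust models (Grand-Clément et al., 2023) and hidden stochastic games with a Doeblin condition (Chatterjee et al., 2026). The undecidability results of Madani et al. (2003) for ordinary POMDPs concern a limit that always exists.

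Several ingredients of our construction are classical. Hedging by an unpredictable move with a lasting effect is the idea of the Big Match (Blackwell & Ferguson, 1968). The comparisons in (2) and (4) are forms of the equality test of Freivalds (1981), which Condon & Lipton (1989) applied to runs of counter machines. The output device is essentially the automaton of Rabin (1963). The new element is the certificate that must be renewed whether or not it is used, which ties the length of a verified computation to the horizon.

We conclude that the horizon or discount factor of a robust POMDP cannot in general be treated as a numerical convenience, however small the uncertainty. Our construction uses exact relations among the known probabilities, unobserved rewards, and a nature that varies over time as in (1). We leave open whether the limit exists for almost every radius when all nondeterministic transitions are uncertain.

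## A. Proof of Theorem 1

### A.1. Proof of Lemma 1

Insert $k$ equally spaced points between $x_k$ and $x_{k+1}$. The resulting computable sequence $(x'_k)$ has the same lower and upper limits, and its consecutive differences tend to $0$.

After the output device reads digits $d_1,\dots,d_k$, its draft bit is $1$ with a probability in $[D,D+2^{-k}]$, where $D=\sum_id_i2^{i-k-1}$. Choose the digits so that this interval contains $x'_k$. There is a deterministic counter machine that prints these digits followed by $\mathrm{publish}$, for $k=1,2,\dots$ (Minsky, 1967). Each of its steps increments a counter, prints one instruction, or branches on whether a counter is zero and decrements it if it is not.

We translate this machine into a program with two extra counters, $\alpha$ and $\kappa$. Let $\mathrm{move}(i,i',t)$ be the fragment that repeats "$\mathrm{dec}_i$, then $t$ times $\mathrm{inc}_{i'}$" any number of times and leaves by $\mathrm{zero}_i$. A valid word can traverse it in exactly one way if counter $i$ is nonnegative, and cannot traverse it otherwise.

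Each control state of the machine becomes a vertex, and all fragments use fresh intermediate vertices. Increments and printed instructions become single edges. A branch on counter $i$ becomes a choice between $\mathrm{zero}_i$ and
$$\mathrm{dec}_i,\ \mathrm{move}(i,\alpha,1),\ \mathrm{move}(\alpha,i,1).$$
Only the correct alternative can be traversed. After every machine step we append
$$\mathrm{inc}_\kappa,\ \mathrm{move}(\kappa,\alpha,2),\ \mathrm{move}(\alpha,\kappa,1).$$
Each control state also has an exit to the final vertex. The exit starts with $\mathrm{zero}_\alpha$. Then, for each counter $i$ in turn, it repeats $\mathrm{dec}_i$ any number of times and executes $\mathrm{zero}_i$.

There is exactly one valid word $w_j$ that exits after $j$ machine steps. At that point $\kappa=2^{j+1}-2$, and the other counters are at most $j$. Step $j$ takes $7\cdot2^j+O(j)$ edges, and the exit takes $2^{j+1}+O(j)$. Summing gives the stated length.

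Each machine step publishes at most once, so $(\xi_j)$ runs through the approximations of $(x'_k)$ in order, with repetitions. Its consecutive differences therefore tend to $0$, and its limit points fill the interval between its lower and upper limits. ∎

### A.2. From the Bellman operator to strategies

For the finite horizon, let $\omega_n=\mathbf 1\{n<N\}/N$. For the discounted criterion, let $\omega_n=(1-\gamma)\gamma^n$. Our estimates use only

$$\frac1N\ge\omega_0\ge\omega_1\ge\dots\ge0,\qquad1-\frac1N\le\sum_n\omega_n\le1,\qquad\sum_nn\,\omega_n\le N,\tag{6}$$

and they allow real $N$. For a policy $\pi$ and a strategy $\nu$ of nature, put $J(\pi,\nu)=\sum_n\omega_n\mathbb E\,r_n$.

**Lemma 2.** *(i) For every randomized policy $\pi$, we have $\inf_\nu J(\pi,\nu)\le v(N)$. (ii) Suppose that $\nu$ depends only on the current state, the current action, and the earlier actions and observations. Then $J(\pi,\nu)\ge v(N)$ for some deterministic $\pi$.*

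*Proof.* For (i), let nature maintain a belief by the Bayes rule and always use a minimizer in (1) for the current belief and action. This belief is the true conditional law of the state given the agent's history. By induction on the number of remaining steps, no policy obtains more than $v(N)$.

For (ii), each history and action determine, through $\nu$, an element of $\mathcal P^a$. The agent can thus compute the true conditional law of the state. If it always takes a maximizer in (1), the same induction shows that it obtains at least $v(N)$.

For the discounted criterion, apply both arguments to the fixed point of $\mathcal L_\gamma$ and let the number of steps tend to infinity. ∎

From now on, let $\ell=\log_2N$, with $N$ large. By Lemma 1, there is a valid word $w^\star$ with length $L\in[\ell/24,\ell/8]$. Define
$$x^-=\min\{x(w):w\text{ is valid and }\ell/96\le|w|\le\ell\}.$$
Every valid word in this range has index $\log_2\ell+O(1)$. Since $\xi_{j+1}-\xi_j\to0$,

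$$x^-=\xi_{\lfloor\log_2\ell\rfloor}+o(1),\qquad x(w^\star)=\xi_{\lfloor\log_2\ell\rfloor}+o(1).\tag{7}$$

### A.3. Upper bound

Nature uses $e_n=\hat e$ if a valid certificate of size at most $\ell$ is open at time $n$ and its bit $\chi$ is $0$. Otherwise it uses $e_n=\hat e+\delta$. The relevant bit is determined by the state and action at time $n-1$, so Lemma 2(ii) applies.

Fix a deterministic policy. We may generate the sensor by drawing $z_n$ uniformly, drawing the fog and the error independently of $z_n$, and defining $\theta_n$ from them. The observation sequence is then independent of all the other underlying draws. We condition on it. The letters and the times of untruthful reports are now fixed.

Call a word *short* if its length is less than $\ell/96$. Opening a short word sets the trap with probability at least $N^{-1/2}$, independently for different openings. Let $\tau\le\infty$ be the first time at which the agent reports untruthfully, plays an illegal letter, or opens a short word for the $\lceil\sqrt N\rceil$-th time. In each case, the trap is set afterwards with probability at least $1/2$. For an untruthful report, this is because the state is clear with probability at least $1/2$. By (3),
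$$\mathbb E\,r_n\le50-51=-1\qquad(n>\tau).$$

Next consider the account at a time $n\le\tau$. Number the bets paid before $n$, and let $S_i$ and $P_i$ be their mean deposits and probabilities of writing. Whether a later bet writes depends only on draws made after the earlier bets were paid. Hence

$$\mathbb E\,Y_n=\sum_iS_i\prod_{i'>i}(1-P_{i'}).\tag{8}$$

An improper bet has $S_i\le0$. A proper bet of size at most $\ell$ has $S_i=0$ by (5), because its coin has conditional mean zero when $\chi=0$. A proper bet of larger size has $S_i\le4\delta\cdot4^{-\ell}\le2N^{-2}$. Thus $\mathbb E\,Y_n\le2nN^{-2}$.

Finally, consider the coin at a time $1\le n<\tau$. Its mean is $-\delta x(w)$ if a valid certificate $w$ of size at most $\ell$ is open, and $-\delta$ otherwise. Call a time *cheap* if a short certificate of size at most $\ell$ is open. At all other times in this range, $\mathbb E\,c_n\le-\delta x^-$. The size of an open certificate grows at every step, so at most $\sqrt N(\ell+1)$ times before $\tau$ are cheap.

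We have shown that $\mathbb E\,r_n\le-\delta x^-+2nN^{-2}$ for all $n$ other than $0$, $\tau$, and the cheap times before $\tau$. At those times $r_n\le50$. We sum with the weights (6), average over the observations, and apply Lemma 2(ii) to obtain

$$v_\delta(N)\le-\delta x^-+O(\ell N^{-1/2}).\tag{9}$$

When $\delta=0$, every $S_i$ is nonpositive. A truthful coin has mean $0$, and an untruthful coin has mean $2\hat e-1\le0$ for $n\ge1$. Hence $\mathbb E\,r_n\le0$ for all $n$, whatever $N$ is. Repeating one letter of $\Sigma$ with truthful reports gives mean reward $0$. Therefore $v_0(N)=0$.

### A.4. Lower bound

Nature may now use the entire past. The agent reports truthfully and plays $w^\star\,\mathsf{open}\,w^\star\,\mathsf{open}\cdots$. Whenever a certificate of size $h$ is open at time $n$, the agent interrupts this sequence with a probability $\beta(n,h)$ specified below. It then plays $\mathsf{bet}\ \mathsf{wait}^h\,\mathsf{pay}$ and starts a new block at time $n+h+2$. That is also the first time at which the deposit is in the account.

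All these bets are proper. We have $L\le h\le2L$, and hence $4^h\le N^{1/2}$. Nature has no influence on the letters or the flags.

Let $W_k=\sum_{n\ge k}\omega_n$. For a block that starts at time $k$, let $H_k$ be the expected total weight of the times $n\ge k$ at which the account has not yet been overwritten again. This number depends only on $\beta(n,\cdot)$ for $n\ge k$. Set

$$\beta(n,h)=\begin{cases}\omega_n4^{h-1}/H_{n+h+2}&\text{if }W_{n+h+2}\ge N^{-1/4},\\0&\text{otherwise.}\end{cases}\tag{10}$$

We show by backward induction that (10) is well defined, with $\beta\le N^{-1/4}$ and $H_k\ge W_k/2$. For large $k$ there are no further bets, so $H_k=W_k$. Suppose that the bound on $H$ holds for all indices above $k$. For $n\ge k$, we then have
$$\beta(n,h)\le N^{-1}\cdot\tfrac14N^{1/2}\cdot2N^{1/4}\le N^{-1/4}.$$
By (5), a bet writes with probability at most $4^{-h}$. A union bound over the possible first write gives
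$$W_k-H_k\le\sum_{n\ge k}\max_h\ \beta(n,h)\,4^{-h}\,W_{n+h+2}\le\sum_{n\ge k}\frac{\omega_n}2=\frac{W_k}2.$$
This completes the induction.

Let $I_n$ indicate that a certificate is open at time $n$ and the first case of (10) applies. Let $\chi_n$ be the saved bit at that time.

The sum $\sum_n\omega_nY_n$ is the sum of the deposits, each multiplied by the total weight of the times at which it remains in the account. For a bet placed at time $n$, this weight has conditional mean $H_{n+h+2}$ given everything up to the payment. Given the letters, the constant parts $-24$, $48$, and $-48$ of the deposit cancel in expectation, as in (5).

For the remaining part, condition on the past and on $c_n$. The agent bets with probability $\beta(n,h)$, and then $E$ survives and is selected with probability $4^{-h}/3$. By (10), time $n$ contributes $-\omega_n\mathbb E[I_n(1-\chi_n)c_n]$. Consequently,

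$$\begin{aligned}\sum_n\omega_n\mathbb E[c_n+Y_n]&=\sum_n\omega_n\mathbb E\big[\big(1-I_n(1-\chi_n)\big)c_n\big]\\&\ge-\delta\sum_n\omega_n\big(x(w^\star)+\Pr(I_n=0)\big).\end{aligned}$$

The inequality holds because the factor multiplying $c_n$ lies in $\{0,1\}$ and is determined by the past, while $c_n$ has conditional mean at least $-\delta$.

It remains to bound the error terms. A certificate is open unless $n\le L$ or a bet was placed in the preceding $3L+2$ steps. The latter event has probability at most $(3L+2)N^{-1/4}$. The times with $W_{n+2L+2}<N^{-1/4}$ have total weight at most $N^{-1/4}+(2L+2)/N$. Thus $\sum_n\omega_n\Pr(I_n=0)=O(\ell N^{-1/4})$. The trap is set at time $n$ with probability at most $n2^{-48L}\le nN^{-2}$, which costs $O(1/N)$ by (6). Lemma 2(i) now gives

$$v_\delta(N)\ge-\delta x(w^\star)-O(\ell N^{-1/4}).\tag{11}$$

Combining (7), (9), and (11), we obtain
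$$v_\delta(N)=-\delta\,\xi_{\lfloor\log_2\log_2N\rfloor}+o(1).$$
The index takes every sufficiently large integer value, so Lemma 1 completes the proof. ∎

## B. Proof of Theorem 2

Take the model of Section 3 for the sequence $0,1,0,1,\dots$, and replace $\hat e$ by $\hat e-\delta$ in the definition of the coin. A truthful coin now always has nonpositive conditional mean. The mean is $0$ if $e=\hat e-\delta$ and $-\delta$ if $e=\hat e$.

Let $\eta=\varepsilon\delta/2$, choose a positive integer $M$ with $2^{-M}\le\varepsilon$, and let $K$ be sufficiently large in terms of $\delta$, $\varepsilon$, and $M$. We run $K$ copies of the model with independent draws, common letters, and a common trap.

Time is divided into *periods* of $K$ steps. The $i$-th step of a period supplies the sensor reading and the report for copy $i$, whose coin is stored. The letter is read only at the last step of the period, when all copies advance. Let $\bar c_j$ and $\bar Y_j$ be the averages of the coins and of the accounts in period $j$. The period is *bad* if
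$$\bar c_j\le-\delta/2\quad\text{and}\quad\bar Y_j\le\eta.$$
Its reward is $0$ if it is bad or the trap is set, and $1$ otherwise. This reward is stored and paid at each step of the next period. Nothing is paid in the initial period.

The result is a sensor model with rewards in $\{0,1\}$. The total weights given to the rewards of the periods satisfy (6) with $N/K$ in place of $N$. From now on, $\omega_j$ denotes these weights and $N$ denotes this rescaled horizon. We define $\ell$, $w^\star$, and $x^-$ as before. By (7), there is a sequence of horizons along which $x^-\to1$, and another along which $x(w^\star)\to0$.

### B.1. Horizons with $x^-\to1$

Nature uses $e=\hat e-\delta$ throughout the cheap periods, defined as in Appendix A.3, and $e=\hat e$ otherwise. This choice depends only on past letters. Fix a deterministic policy and condition on the observations as before. The coins and accounts of different copies are then independent.

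Let $\tau$ be the first period containing an illegal letter, the $M$-th untruthful report, or the $M\lceil\sqrt N\rceil$-th opening of a short word. After $\tau$, the trap is unset with probability at most $2^{-M}$, so the expected reward is at most $\varepsilon$.

Up to $\tau$, discard periods $0$ and $\tau$, the cheap periods, the periods with an untruthful report, and the periods $j>N^{3/2}$. By (6), their total weight is $o(1)$. In each remaining period $j$, every coin has mean $-\delta$.

Consider a copy whose reports have all been truthful. Its improper bets have $S\le0$, its proper bets in cheap periods have $S=0$, and its proper bets of size above $\ell$ have $S\le2N^{-2}$. By (5), each of its other bets satisfies
$$S=4^{1-h}\delta\,(1-x(w))\le3(1-x^-)P.$$
Since $\sum_iP_i\prod_{i'>i}(1-P_{i'})\le1$, equation (8) bounds the mean of its account by $3(1-x^-)+2jN^{-2}=o(1)$.

Fewer than $M$ copies have received an untruthful report. Hence $\mathbb E\,\bar Y_j\le48M/K+o(1)\le\eta/2$. By Chebyshev's inequality, period $j$ fails to be bad with probability at most
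$$\frac{16}{K\delta^2}+\frac{96^2}{K\eta^2}\le\varepsilon.$$
Lemma 2(ii) shows that the normalized value is at most $\varepsilon+o(1)$.

### B.2. Horizons with $x(w^\star)\to0$

Let $\rho=N^{-3/4}$. The agent uses the policy of Appendix A.4 with the betting probability $\beta(j,h)=\rho\,4^h\le N^{-1/4}$. Let $I_j$ now indicate that a certificate is open in period $j$. As before, the periods in which $I_j=0$ or the trap is set have expected total weight $o(1)$. We must bound the weight of the bad periods with $I_j=1$.

Let $\psi$ equal $1$ on $(-\infty,\eta]$, equal $0$ on $[2\eta,\infty)$, and be linear in between. An antiderivative $\Phi$ of $\psi$ is $1$-Lipschitz, and

$$\Phi(y+d)-\Phi(y)\ge\psi(y)\,d-\frac{d^2}{2\eta},\qquad y\,\psi(y)\le2\eta.\tag{12}$$

Let $\tilde Y_j$ be the average account once all bets placed before period $j$ have been paid, and let $D_j=\tilde Y_{j+1}-\tilde Y_j$. If $I_j=1$, then $\tilde Y_j=\bar Y_j$. If no bet is placed in period $j$, then $D_j=0$.

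Given the letters, the flags of the current block are independent of the existing accounts. The constant parts of the deposits therefore cancel, and a bet erases each old account with probability $\frac56 4^{-h}$. Treating the part that depends on the coins as in Appendix A.4, we get

$$\mathbb E[\psi(\tilde Y_j)D_j]=\rho\,\mathbb E\Big[I_j\,\psi(\bar Y_j)\Big(-\frac4K\sum_{i=1}^K(1-\chi_j^i)\,c_j^i-\frac56\bar Y_j\Big)\Big],\tag{13}$$

where the superscript identifies the copy. Replacing each $1-\chi^i_j$ by $1$ changes the expectation on the right by at most $8x(w^\star)$.

Given the letters, the number of copies that write is binomial with parameters $K$ and $\frac56 4^{-h}$. Its second moment is at most $2K4^{-h}$ once $K4^{-L}\le1$. Each write changes the average by at most $96/K$. Hence

$$\mathbb E\,D_j^2\le2\cdot96^2\rho/K.\tag{14}$$

By the definition of a bad period,
$$-\psi(\bar Y_j)\,\bar c_j\ge\frac\delta2\,\mathbf 1\{j\text{ is bad}\}-\max(\bar c_j,0).$$
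The coins have nonpositive conditional means, so $\bar c_j$ is at most an average of $K$ martingale differences, each with variance at most $4$. Thus $\mathbb E\max(\bar c_j,0)\le2/\sqrt K$. Together with (12)–(14), this gives

$$2\delta\Pr(I_j=1,\ j\text{ is bad})\le\frac{\mathbb E[\Phi(\tilde Y_{j+1})-\Phi(\tilde Y_j)]}\rho+8x(w^\star)+2\eta+\frac{96^2}{K\eta}+\frac8{\sqrt K}.$$

Multiply by $\omega_j$ and sum over $j$. The weights are nonincreasing, and $\Phi$ varies by at most $96$ on $[-48,48]$. Summation by parts therefore bounds the contribution of the first term by $96/(N\rho)=o(1)$. The second term is also $o(1)$, and the third equals $\varepsilon\delta$. The last two sum to at most $\varepsilon\delta$ by the choice of $K$.

The bad periods with $I_j=1$ thus have expected total weight at most $\varepsilon+o(1)$, uniformly over the strategies of nature. By Lemma 2(i), the normalized value is at least $1-\varepsilon-o(1)$. ∎

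## C. Proof of Theorem 3

The limit $v^\star=\lim_Nv_0(N)$ exists and is the same for both criteria (Rosenberg et al., 2002). Since $v_\delta(N)\le v_0(N)$, we need only a lower bound. Chatterjee et al. (2022) prove that, for every POMDP, initial belief, and $\varepsilon>0$, some finite-memory policy has long-run average reward at least $v^\star-\varepsilon$.

Fix such a policy, and let $X_n$ be the pair of the state and the memory. For $\delta=0$, this is a finite Markov chain with a transition matrix $Q$ and a reward vector $\bar r$. Its gain $f$ and bias $u$ satisfy
$$Qf=f,\qquad\bar r=f+u-Qu,\qquad\mathbb E f(X_0)\ge v^\star-\varepsilon.$$

Let $\delta\le\hat e/2$. Under any strategy of nature, each transition probability changes by $O(\delta)$, remains at least half its nominal value, and remains zero if it was zero. Here the constants may depend on the policy. The recurrent classes of $Q$ therefore remain closed, and the expected time to reach them is bounded independently of nature.

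Since $f$ is constant on each recurrent class, $\mathbb E f(X_n)=\mathbb E f(X_0)+O(\delta)$ uniformly in $n$. Hence
$$\mathbb E\,\bar r(X_n)=\mathbb E f(X_0)+\mathbb E\,u(X_n)-\mathbb E\,u(X_{n+1})+O(\delta).$$
Summation by parts and Lemma 2(i) give $v_\delta(N)\ge v^\star-\varepsilon-O(\delta)-O(1/N)$. Let $N\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. ∎
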